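\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\bM}{\mathbf M}
\newcommand{\bL}{\mathbf L}
\newcommand{\bW}{\mathbf W}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\fa}{\mathfrak a}
\newcommand{\pp}{\mathsf p}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
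\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\la}[1]{\langle #1\rangle}

\begin{document}

\title{Stochastic representation of non-monotone systems of coupled HJB-Isaacs equations with integral-partial operators by games with role reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a stochastic representation for systems of coupled Hamilton-Jacobi-Bellman-Isaacs equations with integral-partial operators in which neither the coupling nor the nonlocal term is monotone. The coefficients satisfy Lipschitz conditions and the data have polynomial growth. The size of a jump with mark $e$, and the sensitivity of the generators to it, are of order $1\wedge|e|$. The diffusion may degenerate and the L\'evy measure may be infinite. Luo, Li, Li and Wei represented monotone systems of this kind by a zero-sum game with recursive payoff. We add to their game a Poisson clock at whose rings the players exchange their controls and the payoff changes sign. The lower value of the new game is a viscosity solution of the system whenever the rate of the clock compensates the lack of monotonicity, and every sufficiently large rate does so. A family of systems with linear coupling shows that this condition on the rate cannot be weakened. No bound on the intensity of regime switching is needed. The solution is unique in growth classes given by an integral test, which is sharp among systems whose jumps obey a given dilation bound.
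\end{abstract}

\section{Introduction}

Fix a horizon $T>0$, compact metric spaces $U$ and $V$, and an integer $m\ge1$, and put $\bM=\{1,\dots,m\}$. This paper concerns the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_tW_i+\sup_{u\in U}\inf_{v\in V}\Big\{\mathcal L^i_wW_i+f_i\big(t,x,\bW,DW_i\,\sigma_i(t,x,w),\Delta^i_wW_i,w\big)\Big\}=0\quad\text{on }[0,T)\times\R^n,\\
&W_i(T,x)=\Phi_i(x),\qquad i\in\bM,
\end{aligned}\right.
\end{equation}
for $\bW=(W_1,\dots,W_m)$, where $w=(u,v)$ and
\begin{align*}
\Delta^i_w\phi(t,x)(e)&:=\phi\big(t,x+\gamma_i(t,x,w,e)\big)-\phi(t,x),\\
\mathcal L^i_w\phi&:=\tfrac12\tr(\sigma_i\sigma_i^*D^2\phi)+D\phi\,b_i+\int_E\big(\Delta^i_w\phi-D\phi\,\gamma_i\big)\,d\nu .
\end{align*}
The hypotheses $(\mathbf{H1})$, $(\mathbf{H2})$ on the coefficients are given in Section 3. They are continuity, Lipschitz and growth conditions, in which a jump with mark $e$ carries the weight $1\wedge|e|$. We ask whether the solution of \eqref{sys} is the value of a stochastic differential game.

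Luo, Li, Li and Wei \cite{LLLW} answered this for monotone systems. In their work $f_i$ is nondecreasing in $W_j$ for $j\ne i$, and depends on the jumps in a nondecreasing way through $\int_E\Delta^i_wW_i\,\rho\,d\nu$, with $\rho\ge0$. The index $i$ is driven by a Markov chain of intensity $\lambda<1/((m-1)T)$, and the payoff solves a backward stochastic differential equation (BSDE) with jumps. The use of such a chain goes back to Pardoux, Pradeilles and Rao \cite{PPR}. It was applied to control problems by Buckdahn and Hu \cite{BH}, and to games by Lin \cite{Lin} and by Li, Li and Wei \cite{LLW}. The scalar nonlocal case is due to Buckdahn, Hu and Li \cite{BHL}. In the controlled problems monotonicity provides the comparison theorem for BSDEs, on which dynamic programming rests.

For semilinear systems there is nothing to optimize, and more is known. Barles, Buckdahn and Pardoux \cite{BBP} allow any Lipschitz coupling. Their monotonicity condition on the nonlocal term was removed by Hamad\`ene and Morlais \cite{HM} and Hamad\`ene \cite{Ha}, and recently, for nonlinear jump terms, by Hamad\`ene, Shi and Wu \cite{HSW}. See \cite{HMN} for interconnected obstacles. The forward dynamics is uncontrolled in these papers. We know of no game representation of \eqref{sys} without monotonicity. Our contribution has three parts.

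(i) We represent every system satisfying $(\mathbf{H1})$, $(\mathbf{H2})$ by a zero-sum game (Theorem \ref{main}). The state carries a sign, which is flipped by Poisson clocks of rate proportional to a parameter $\theta\ge0$. While the sign is negative, the maximizer holds $v$, the minimizer holds $u$, and payoffs are counted with the opposite sign. The lower value solves \eqref{sys} for every $\lambda>0$ and every $\theta$ satisfying a condition $(\mathbf{H3})_\theta$. This condition always holds for large $\theta$. Monotone systems satisfy it with $\theta=0$, and our game is then that of \cite{LLLW}, without the restriction on $\lambda$.

(ii) The reversals cannot be dispensed with. For a family of systems with arbitrary dynamics satisfying $(\mathbf{H1})$ and arbitrary constant linear coupling, the game represents the solution if and only if $(\mathbf{H3})_\theta$ holds (Theorem \ref{sharp}). In this family the game of \cite{LLLW} gives a wrong value as soon as one off-diagonal coefficient is negative.

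(iii) We identify growth classes in which the value is the only solution (Theorem \ref{uniq}). Suppose that a jump multiplies $|x|$ by at most $A\ge1$, up to a lower order term, and let $h$ be convex, nondecreasing and superlinear. Uniqueness under the growth bound $e^{h(\log|x|)}$ holds for all such systems if, and when $\nu\neq0$ only if, $\int^\infty dr/(h'(r)+A^{h'(r)})=\infty$. For $A=1$ this enlarges the class $\Theta$ used in \cite{BBP,LLLW}. For $A>1$ it shows that the uniqueness in $\Theta$ stated in \cite{LLLW} needs a further restriction on the jumps (Remark \ref{Theta}).

Several tools are borrowed. Embedding a non-monotone system into a symmetric monotone system of twice the size is a device of Gouz\'e and Cosner; see \cite{ESS}. We build such an embedding for nonlocal Isaacs operators and realize it as a game. Games with a random order of moves, but fixed ownership of the controls, appear in \cite{HS}. We enclose the value between two time discretizations, as Fleming and Souganidis \cite{FS} do, using counter-strategies in the sense of \cite{KS}, and we pass to the limit by the method of Barles and Souganidis \cite{BS}. The integral test joins the classical criteria of T\"acklind \cite{Ta} and Denjoy-Carleman \cite[Section 1.3]{Ho}. That jumps can shrink a uniqueness class is known for linear equations \cite{BCF,HKS}.

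Section 2 describes the noise and recalls a formula for linear BSDEs. Section 3 sets up the game and states two dynamic programming inequalities, which are proved in the Appendix. Section 4 contains the representation theorem, its converse and the uniqueness theorem.

\section{Preliminaries}

\subsection{Some notations}

Let $E=\R^{d'}\setminus\{0\}$ and $\kappa(e)=1\wedge|e|$, and let $\nu$ be a measure on $E$ with $\int_E\kappa^2d\nu<\infty$. We write
\[
E_\delta=\{e\in E:|e|<\delta\},\qquad \|k\|_\kappa=\int_E|k|\kappa\,d\nu,\qquad \la x=(1+|x|^2)^{1/2}.
\]
Put $\bL=\{1,\dots,m-1\}$. Indices in $\bM$ are added modulo $m$. Gradients are row vectors, and $C$ denotes a constant that may change from line to line.

Fix $L\ge1$, $\lambda>0$ and $\theta\ge0$. The set $E^\circ=\{e\in E:L\kappa(e)>1\}$ has finite $\nu$-measure. Let $E^\dagger=\{e^\dagger:e\in E^\circ\}$ and $\bL^\dagger=\{l^\dagger:l\in\bL\}$ be copies of $E^\circ$ and $\bL$. Our space of marks is the disjoint union
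\[
\cE=E\cup\bL\cup E^\dagger\cup\bL^\dagger .
\]
It carries the measure $\pi$ which equals $\nu$ on $E$ and $\theta\nu$ on $E^\dagger$, and gives mass $\lambda$ to each point of $\bL$ and mass $\theta$ to each point of $\bL^\dagger$. Thus $\pi(\cE\setminus E)<\infty$. We set $\kappa=1$ on $\cE\setminus E$.

On a complete probability space, let $B$ be a $d$-dimensional Brownian motion and $\mu$ an independent Poisson random measure on $(0,T]\times\cE$ with intensity $ds\,\pi(de)$. Its compensated measure is $\tilde\mu$. The filtration $(\mathcal F_t)$ is the augmentation of the one generated by $B$, $\mu$ and an arbitrary independent initial $\sigma$-field. We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

\subsection{BSDEs with jumps}

Let $g(s,y,z,k)$ be predictable and uniformly Lipschitz in $(y,z,k)\in\R\times\R^d\times L^2(\pi)$, with $g(\cdot,0,0,0)$ square integrable. For every square integrable $\mathcal F_{t'}$-measurable terminal value, the equation
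\begin{equation}\label{bsde}
-dY_s=g(s,Y_s,Z_s,K_s)\,ds-Z_s\,dB_s-\int_\cE K_s(e)\,\tilde\mu(ds,de),\qquad s\in[t,t'],
\end{equation}
has a unique square integrable solution \cite{TL,BBP}. The next lemma is also standard; see \cite{QS}.

\begin{lemma}\label{linear}
Suppose that $g=c_0(s)y+c_1(s)\cdot z+\int_\cE c_2(s,e)k(e)\pi(de)+\varphi_s$, with predictable coefficients such that $|c_0|,|c_1|\le C_0$ and $|c_2|\le C_0\kappa$. Let
\[
d\Gamma_s=\Gamma_{s-}\Big(c_0\,ds+c_1\,dB_s+\int_\cE c_2\,\tilde\mu(ds,de)\Big),\qquad\Gamma_t=1.
\]
Then $Y_t=\E_t[\Gamma_{t'}Y_{t'}+\int_t^{t'}\Gamma_s\varphi_s\,ds]$ and $\E_t|\Gamma_s-1|^2\le C(s-t)$. If $c_2\ge-1$, then $\Gamma\ge0$.
\end{lemma}

\begin{proof}
The inequalities of Doob and Gronwall give the estimate and $\E\sup_s\Gamma_s^2<\infty$. By It\^o's formula $\Gamma Y+\int_t^\cdot\Gamma_s\varphi_sds$ is a local martingale, and its supremum is integrable. At an atom of $\mu$ the stochastic exponential $\Gamma$ is multiplied by $1+c_2$, which gives the last assertion.
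\end{proof}

\section{Stochastic Differential Games with Role Reversal}

For $i\in\bM$, the coefficients $b_i,\sigma_i,\gamma_i$ take values in $\R^n$, $\R^{n\times d}$, $\R^n$, and $f_i(t,x,a,z,k,w)$ is a real function on $[0,T]\times\R^n\times\R^m\times\R^d\times L^2(\nu)\times(U\times V)$. We assume throughout:

\begin{description}
\item[$(\mathbf{H1})$] The functions $b_i$, $\sigma_i$ and $\gamma_i(\cdot,e)$ are continuous in $(t,x,w)$, and $\gamma_i$ is Borel. Both $b_i$ and $\sigma_i$ are $L$-Lipschitz in $x$ and bounded by $L\la x$. The function $\gamma_i(\cdot,e)$ is $L\kappa(e)$-Lipschitz in $x$ and bounded by $L\kappa(e)\la x$.

\item[$(\mathbf{H2})$] (i) $|f_i(t,x,a,z,k,w)-f_i(t,x,a',z',k',w)|\le L(|a-a'|+|z-z'|+\|k-k'\|_\kappa)$.

(ii) $f_i$ is continuous in $(t,w)$, uniformly on bounded sets of the other variables. For each $R$ there is $L_R$ such that, for $|x|,|x'|,|a|\le R$,
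\[
|f_i(t,x,a,z,k,w)-f_i(t,x',a,z,k,w)|\le L_R\big(1+|z|+\|k\|_{L^2(\nu)}\big)|x-x'|.
\]
(iii) $\Phi_i$ is continuous, and $|\Phi_i(x)|+|f_i(t,x,0,0,0,w)|\le C\la x^{p_0}$ for some $p_0\ge1$.
\end{description}
The next condition ties the rate $\theta$ to the generators.
\begin{description}
\item[$(\mathbf{H3})_\theta$] If $a\ge a'$ componentwise, $a_i=a_i'$ and $k\ge k'$, then
\[
f_i(t,x,a,z,k,w)-f_i(t,x,a',z,k',w)\ge-\theta\sum_{j\ne i}(a_j-a_j')-\int_E\min(1+\theta,L\kappa)\,(k-k')\,d\nu .
\]
\end{description}

\begin{remark}\label{hyp}
By $(\mathbf{H2})$(i), $(\mathbf{H3})_\theta$ holds for every $\theta\ge L$. So it restricts the choice of $\theta$ and not the system. For large $L$, the hypotheses of \cite[Section 4]{LLLW} imply $(\mathbf{H1})$, $(\mathbf{H2})$ and $(\mathbf{H3})_0$. Condition $(\mathbf{H2})$ also admits signed weights $\rho$ and the nonlinear jump terms of \cite{HSW}. We do not treat generators that are Lipschitz in $k$ only for the norm of $L^2(\nu)$.
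\end{remark}

The state of the game is $\xi=(x,i,\sg)\in\XX:=\R^n\times\bM\times\{1,-1\}$. We call $\iota=(i,\sg)$ its label. Extend $\gamma_i$ to $\cE$ by $\gamma_i(\cdot,e^\dagger)=\gamma_i(\cdot,e)$ on $E^\dagger$ and by $0$ on $\bL\cup\bL^\dagger$. At time $t$ and under the control $w$, an atom of $\mu$ moves $\xi$ to
\[
\xi^e=(x+\gamma_i,i,\sg),\qquad \xi^l=(x,i+l,\sg),\qquad \xi^{e^\dagger}=(x+\gamma_i,i,-\sg),\qquad \xi^{l^\dagger}=(x,i+l,-\sg),
\]
according as its mark lies in $E$, $\bL$, $E^\dagger$ or $\bL^\dagger$.

Let $w$ be a predictable $U\times V$-valued process and $\eta$ an $\mathcal F_t$-measurable initial state with moments of all orders. The state process $\Xi^{t,\eta,w}=(X,I,S)$ starts from $\eta$ at time $t$. Its label $(I,S)$ follows the above rule, has finitely many jumps and does not depend on $w$. The component $X$ solves
\[
dX_s=b_{I_{s-}}ds+\sigma_{I_{s-}}dB_s+\int_E\gamma_{I_{s-}}\tilde\mu(ds,de)+\int_{E^\dagger}\gamma_{I_{s-}}\mu(ds,de),
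\]
with the coefficients evaluated at $(s,X_{s-},w_s)$. The usual estimates give, for $p\ge2$ and uniformly in $w$,
\begin{equation}\label{sde}
\begin{gathered}
\E_t\sup_{s\in[t,T]}\la{X_s}^p\le C_p\la{X_t}^p,\qquad \E_t|X_s-X_t|^2\le C(s-t)\la{X_t}^2,\\
\mathbb P\big((I,S)\text{ jumps in }(t,s]\mid\mathcal F_t\big)\le C(s-t).
\end{gathered}
\end{equation}

The terminal payoff is $\hat\Phi(\xi)=\sg\Phi_i(x)$. For $k\in L^2(\pi)$ the driver is
\begin{equation}\label{driver}
\begin{aligned}
g(t,\xi,y,z,k,w):={}&\sg f_i(t,x,\sg a,\sg z,\sg k|_E,w)-\lambda\sum_{l\in\bL}k(l)\\
&+\theta\sum_{l\in\bL}\big(k(l)+2y\big)+\theta\int_{E^\circ}\big(k(e)+2y\big)\nu(de),
\end{aligned}
\end{equation}
where $a_i=y$ and $a_{i+l}=y+k(l)$ for $l\in\bL$. For $\sg=1$ the first line is the driver of \cite{LLLW}. The second line restores the comparison theorem, by the next lemma. In Lemma \ref{double} we shall see that the reversals cancel its effect on the equation.

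\begin{lemma}\label{slopes}
Assume $(\mathbf{H3})_\theta$. There are a constant $C_0$ and coefficients $c_0,c_1,c_2(e)$, depending measurably on all the arguments, such that
\[
g(t,\xi,y,z,k,w)-g(t,\xi,y',z',k',w)=c_0(y-y')+c_1\cdot(z-z')+\int_\cE c_2(k-k')\,d\pi,
\]
with $|c_0|,|c_1|\le C_0$, $|c_2|+\theta\one_{E^\circ}\le C_0\kappa$ and $c_2\ge-1$.
\end{lemma}

\begin{proof}
The function $\sg f_i(t,x,\sg a,\sg z,\sg k,w)$ satisfies $(\mathbf{H2})$(i) and $(\mathbf{H3})_\theta$ for both signs, so we may take $\sg=1$. Change $y$, $z$, the numbers $k(l)$ and the function $k|_E$ one after another. Difference quotients give $c_0$, $c_1$ and $c_2(l)=(q_l+\theta-\lambda)/\lambda$ with $q_l\in[-\theta,L]$.

If $k\ge k'$ on $E$, the last increment of $f_i$ lies between the integrals of $k-k'$ against $-\min(1+\theta,L\kappa)\,d\nu$ and against $L\kappa\,d\nu$. It therefore equals $\int_Ec\,(k-k')\,d\nu$ for a convex combination $c$ of these two weights. For general $k,k'$, apply this to $(k,k\wedge k')$ and to $(k',k\wedge k')$, and use the first weight on $\{k>k'\}$ and the second elsewhere. On $E$ we get $c_2=c+\theta\one_{E^\circ}$, which is at least $-1$ because $L\kappa\le1$ off $E^\circ$. On $E^\dagger\cup\bL^\dagger$ take $c_2=0$.
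\end{proof}

Following Peng's notation for backward semigroups, let $G^{\eta,w}_{t,t'}[\zeta]$ be the value $Y_t$ of the solution of \eqref{bsde} with driver $g(s,\Xi^{t,\eta,w}_{s-},y,z,k,w_s)$ and $Y_{t'}=\zeta$. Under $(\mathbf{H3})_\theta$ it is nondecreasing in $\zeta$, by Lemmas \ref{linear} and \ref{slopes}. The payoff is
\[
J(t,\xi;w):=G^{\xi,w}_{t,T}\big[\hat\Phi(\Xi^{t,\xi,w}_T)\big].
\]
Put $\xi^\dagger=(x,i,-\sg)$. We have $g(t,\xi^\dagger,-y,-z,-k,w)=-g(t,\xi,y,z,k,w)$ and $\Xi^{t,\xi^\dagger,w}=(\Xi^{t,\xi,w})^\dagger$. Hence
\begin{equation}\label{odd}
J(t,\xi^\dagger;w)=-J(t,\xi;w).
\end{equation}

Player I maximizes $J$ and Player II minimizes it. When $S=1$, Player I chooses $u$ and Player II replies with $v$. When $S=-1$, Player II chooses $u$ and Player I replies with $v$. To express this in the Elliott-Kalton setting, we let Player I announce a rule of reply. Fix finite Borel partitions of $U$ with mesh tending to $0$, and a countable dense subset of $V$. Let $\Psi$ be the countable set of maps from $U$ into this subset that are constant on the pieces of one of the partitions.

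\begin{definition}
An admissible control of Player I on $[t,T]$ is a predictable process $\alpha=(u^1,\psi)$ with values in $U\times\Psi$. An admissible control of Player II is a predictable process $(u^2,v)$ with values in $U\times V$. Together they produce
\[
w_s=(u^1_s,v_s)\ \text{ if }S_{s-}=1,\qquad w_s=\big(u^2_s,\psi_s(u^2_s)\big)\ \text{ if }S_{s-}=-1 .
\]
A nonanticipative strategy of Player II is a map $\beta$ from the controls of Player I to those of Player II with the following property: if two controls agree $ds\,d\mathbb P$-a.e.\ up to a stopping time, then so do their images.
\end{definition}

Writing $w[\alpha,\beta]$ for the process produced by $\alpha$ and $\beta(\alpha)$, we define the lower value
\begin{equation}\label{value}
\cW(t,\xi):=\essinf_\beta\,\esssup_\alpha J\big(t,\xi;w[\alpha,\beta]\big).
\end{equation}
If $\theta=0$ and $\sg=1$, then $S\equiv1$ and the components $\psi$, $u^2$ have no effect. In that case \eqref{value} is the lower value of \cite{LLLW}, with controls taken in their predictable versions.

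\subsection{Dynamic Programming Inequalities}

For $\fa=(u,\psi)\in U\times\Psi$ put
\[
\Sigma_\fa(1)=\{u\}\times V,\qquad \Sigma_\fa(-1)=\{(u',\psi(u')):u'\in U\}.
\]
A process $w$ is called $\fa$-compatible if $w_s\in\Sigma_\fa(S_{s-})$. Player I enforces this by playing $\fa$. Let $\val_1=\sup_u\inf_v$ and $\val_{-1}=\inf_u\sup_v$. By uniform continuity, every continuous function $\Upsilon$ on $U\times V$ satisfies
\begin{equation}\label{val}
\sup_\fa\ \inf_{w\in\Sigma_\fa(\sg)}\Upsilon(w)=\val_\sg\Upsilon,\qquad \sg=\pm1 .
\end{equation}

Let $\tau\in(0,1]$ and $t^+=(t+\tau)\wedge T$. Divide $\XX$ into cells, each the product of a half-open cube of diameter $\tau^2$ and one label. For $t<T$ and a Borel function $\varphi$ on $\XX$ of polynomial growth, define
\begin{equation}\label{scheme}
\mathcal S^\tau_t\varphi(\xi):=\sup_\fa\ \inf_{\eta,w}\ \sup\Big\{c\in\R:\ G^{\eta,w}_{t,t^+}\big[\varphi(\Xi^{t,\eta,w}_{t^+})\big]\ge c\ \text{ a.s.}\Big\}-\tau^2 .
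\end{equation}
Here $\eta$ runs over the $\mathcal F_t$-measurable states with values in the cell of $\xi$, and $w$ over the $\fa$-compatible processes on $(t,t^+]$. The function $\mathcal S^\tau_t\varphi$ is deterministic and constant on cells. Under $(\mathbf{H3})_\theta$ it is nondecreasing in $\varphi$, and it has polynomial growth by Lemmas \ref{linear}, \ref{slopes} and \eqref{sde}. So we may define, for all $t\in[0,T]$,
\[
\cW^\tau(T,\cdot)=\hat\Phi,\qquad \cW^\tau(t,\cdot)=\mathcal S^\tau_t\big[\cW^\tau(t^+,\cdot)\big]\quad(t<T).
\]

\begin{theorem}\label{dpp}
Assume $(\mathbf{H1})$, $(\mathbf{H2})$ and $(\mathbf{H3})_\theta$. For all $\tau$, $t$ and $\xi$,
\[
\cW^\tau(t,\xi)\le\cW(t,\xi)\le-\cW^\tau(t,\xi^\dagger)\quad\text{a.s.}
\]
\end{theorem}

The proof is in the Appendix.

\section{Viscosity solutions of non-monotone systems of Isaacs' type}

\subsection{Existence and Representation Theorem}

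We use the definition of \cite{BBP,LLLW}, with $C^2$ test functions. Since the extrema are local, $\delta$ is restricted to small values. Extrema are relative to $[0,T]\times\R^n$.

\begin{definition}\label{visc}
A continuous function $\bW:[0,T]\times\R^n\to\R^m$ is a viscosity subsolution of \eqref{sys} if $\bW(T,\cdot)\le\Phi$ and the following holds. Whenever $\phi\in C^2$ and $W_i-\phi$ has a local maximum at $(t,x)$ with $t<T$, we have at this point, for all sufficiently small $\delta>0$,
\begin{equation}\label{viscineq}
\partial_t\phi+\sup_u\inf_v\Big\{\tfrac12\tr(\sigma_i\sigma_i^*D^2\phi)+D\phi\,b_i+\int_E(k^\delta-D\phi\,\gamma_i)\,d\nu+f_i(t,x,\bW,D\phi\,\sigma_i,k^\delta,w)\Big\}\ge0,
\end{equation}
where $k^\delta=\Delta^i_w\phi$ on $E_\delta$ and $k^\delta=\Delta^i_wW_i$ on $E\setminus E_\delta$. Supersolutions are defined with minima and reversed inequalities. A viscosity solution is both a subsolution and a supersolution.
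\end{definition}

Every $C^2$ solution is a viscosity solution. Indeed, for $\delta\le1/L$ the expression in braces is nondecreasing in $k^\delta|_{E_\delta}$, by $(\mathbf{H2})$(i).

\begin{theorem}\label{main}
Assume $(\mathbf{H1})$ and $(\mathbf{H2})$. Let $\lambda>0$ be arbitrary, and let $\theta\ge0$ satisfy $(\mathbf{H3})_\theta$, as every $\theta\ge L$ does. Then the lower value \eqref{value} is deterministic and has the form
\[
\cW(t,x,i,\sg)=\sg\,W_i(t,x),
\]
where $\bW=(W_1,\dots,W_m)$ is the unique viscosity solution of \eqref{sys} with polynomial growth. Moreover, $\cW^\tau\to\cW$ locally uniformly as $\tau\to0$.
\end{theorem}

We prepare the proof with four lemmas, assuming $(\mathbf{H3})_\theta$ until it is complete. For $k\in L^2(\pi)$ such that the integral below converges absolutely, put
\[
F(t,\xi,y,\pp,\sX,k,w):=\tfrac12\tr(\sigma_i\sigma_i^*\sX)+\pp\,b_i+\int_\cE(k-\pp\,\gamma_i\one_E)\,d\pi+g(t,\xi,y,\pp\,\sigma_i,k,w).
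\]
Since $1+c_2\ge0$ in Lemma \ref{slopes}, \emph{$F$ is nondecreasing in $k$}. For a $C^2$ function $\phi$ on $[0,T]\times\XX$, let $F[\phi](t,\xi,w)$ be $F$ evaluated at $(y,\pp,\sX)=(\phi,D\phi,D^2\phi)(t,\xi)$ and $k(e)=\phi(t,\xi^e)-\phi(t,\xi)$, $e\in\cE$. The Isaacs equation of our game is
\begin{equation}\label{big}
\partial_tP+\val_\sg F[P]=0\quad\text{on }[0,T)\times\XX,\qquad P(T,\cdot)=\hat\Phi .
\end{equation}

A subsolution of \eqref{big} is a locally bounded upper semicontinuous function $P$ with $P(T,\cdot)\le\hat\Phi$ and the following property. Whenever $\phi\in C^2([0,T]\times\R^n)$ and $P(\cdot,\cdot,\iota)-\phi$ has a local maximum at $(t,x)$ with $t<T$, we have at $\xi=(x,\iota)$, for all small $\delta$,
\begin{equation}\label{bigineq}
\partial_t\phi+\val_\sg F\big(t,\xi,P(t,\xi),D\phi,D^2\phi,k^\delta,w\big)\ge0,
\end{equation}
where $k^\delta=\Delta^i_w\phi$ on $E_\delta$ and $k^\delta(e)=P(t,\xi^e)-P(t,\xi)$ on $\cE\setminus E_\delta$. Lower semicontinuous supersolutions are defined symmetrically.

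\begin{lemma}\label{double}
{\rm(i)} If $P$ is a viscosity solution of \eqref{big}, then so is $P^\dagger(t,\xi):=-P(t,\xi^\dagger)$.

{\rm(ii)} A continuous function $\bW$ is a viscosity solution of \eqref{sys} if and only if $P(t,x,i,\sg)=\sg W_i(t,x)$ is a viscosity solution of \eqref{big}.
\end{lemma}

\begin{proof}
(i) The jumps commute with $\xi\mapsto\xi^\dagger$, the function $F$ changes sign when $(\xi,y,\pp,\sX,k)$ is replaced by $(\xi^\dagger,-y,-\pp,-\sX,-k)$, and $\val_{-\sg}(-\Upsilon)=-\val_\sg\Upsilon$. So $\dagger$ exchanges subsolutions and supersolutions.

(ii) Let $\delta\le1/L$, so that $E_\delta\cap E^\circ=\emptyset$, and let $y=P(t,\xi)$. Since $P$ is odd in $\sg$,
\[
k^\delta(l^\dagger)=-k^\delta(l)-2y\quad(l\in\bL),\qquad k^\delta(e^\dagger)=-k^\delta(e)-2y\quad(e\in E^\circ).
\]
Hence $\int_{\cE\setminus E}k^\delta d\pi$ cancels the terms of \eqref{driver} that contain $\lambda$ or $\theta$. The left side of \eqref{bigineq} is therefore $\sg$ times the left side of \eqref{viscineq} for the test function $\sg\phi$.
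\end{proof}

For $\vartheta\in C^2([0,T]\times\R^n)$, viewed as a function independent of the label, introduce the sublinear operator
\[
\cM\vartheta:=\max_i\sup_w\Big\{\mathcal L^i_w\vartheta+C_0\big(|\vartheta|+|D\vartheta\,\sigma_i|+\|\Delta^i_w\vartheta\|_\kappa\big)\Big\}.
\]
With $\Delta^i_w\vartheta$ extended to $\cE$ through the extension of $\gamma_i$, Lemma \ref{slopes} gives
\begin{equation}\label{M}
F(t,\xi,y+\vartheta,\pp+D\vartheta,\sX+D^2\vartheta,k+\Delta^i_w\vartheta,w)\le F(t,\xi,y,\pp,\sX,k,w)+\cM\vartheta .
\end{equation}
We need $\cM$ on powers of $\la x$. For use in Subsection 4.2 we keep track of the exponent, under the following condition with $A\ge1$.
\begin{description}
\item[$(\mathbf{H4})_A$] There is $L'$ such that $\la{x+\gamma_i(t,x,w,e)}\le\la x\big(A+L'(1+\log\la x)^{-2}\big)$ for all arguments.
\end{description}
By $(\mathbf{H1})$ this always holds with $A=1+L$. It holds with $A=1$ if $|\gamma_i|\le C\la x^{q}$ for some $q<1$.

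\begin{lemma}\label{power}
Under $(\mathbf{H4})_A$ there is $C_1\ge C_0+1$ such that, for all $p\ge2$,
\[
\cM\la x^p\le\Lambda(p)\la x^p+\exp(C_1p^{3/2}),\qquad\text{where }\Lambda(p):=C_1(p^2+A^p).
\]
In particular, $(\mathbf{H1})$ implies $\cM\la x^p\le C_p\la x^p$ for each $p\ge2$.
\end{lemma}

\begin{proof}
Let $\vartheta=\la x^p$. Then $|D\vartheta|\le p\la x^{p-1}$ and $\|D^2\vartheta\|\le p^2\la x^{p-2}$, so the local terms are at most $Cp^2\vartheta$. Put $q=\max(1,\la{x+\gamma_i}/\la x)\le1+L\kappa$. By convexity, $\la\cdot\le q\la x$ on the segment from $x$ to $x+\gamma_i$. Taylor's formula and the triangle inequality give, respectively, the two bounds in
\[
|\Delta^i_w\vartheta-D\vartheta\,\gamma_i|+\kappa|\Delta^i_w\vartheta|\le C\vartheta\,\min\big(p^2\kappa^2q^p,\ q^p+p\big).
\]
If $\log\la x\le\sqrt p$, the first bound gives $\cM\vartheta\le Cp^2(1+L)^p\exp(p^{3/2})\le\exp(C_1p^{3/2})$.

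If $\log\la x>\sqrt p$, then $q^p\le(A+L'/p)^p\le e^{L'}A^p$. For $A=1$ the first bound suffices. For $A>1$ use it on $\{1+L\kappa\le\sqrt A\}$, where $p^2q^p\le p^2A^{p/2}\le CA^p$. Use the second bound on the complement, which has finite measure.
\end{proof}

Let $C^2_{\rm pol}$ be the set of $C^2$ functions on $[0,T]\times\XX$ which, with their derivatives up to order two, have polynomial growth. For $\phi\in C^2_{\rm pol}$, It\^o's formula shows that $\phi(s,\Xi_s)$ solves the BSDE with driver $g-(\partial_t\phi+F[\phi])(s,\Xi_{s-},w_s)$. Lemmas \ref{linear} and \ref{slopes} then give
\begin{equation}\label{ito}
G^{\eta,w}_{t,t'}\big[\phi(t',\Xi_{t'})\big]-\phi(t,\eta)=\E_t\int_t^{t'}\Gamma_s\,\big(\partial_t\phi+F[\phi]\big)(s,\Xi_s,w_s)\,ds,
\end{equation}
where $\Gamma\ge0$ and $\E_t|\Gamma_s-1|^2\le C(s-t)$.

\begin{lemma}\label{stab}
{\rm(i)} Let $p=p_0+1$. For each $\eps\in(0,1]$ there are $C_\eps,\tau_\eps>0$ such that
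\[
|\cW^\tau(t,\xi)-\hat\Phi(\xi)|\le\big(C\eps+C_\eps(T-t)\big)\la x^p\qquad\text{for }\tau\le\tau_\eps,
\]
with $C$ independent of $\eps$.

{\rm(ii)} Let $\phi\in C^2_{\rm pol}$ and $t_0<T$. As $(\tau,t,\xi,c)\to(0,t_0,\xi_0,0)$,
\[
\tau^{-1}\Big(\mathcal S^\tau_t\big[\phi(t+\tau,\cdot)+c\big](\xi)-\phi(t,\xi)-c\Big)\longrightarrow\partial_t\phi(t_0,\xi_0)+\val_{\sg_0}F[\phi](t_0,\xi_0,\cdot).
\]
\end{lemma}

\begin{proof}
(i) Choose a smooth compactly supported $\Phi^\eps$ on $\XX$ with $|\hat\Phi-\Phi^\eps|\le\eps\la x^p$, and then $C'_\eps$ with $|F[\Phi^\eps]|\le C_\eps'\la x^p$. For $c\ge0$ put
\[
\vartheta_c(t,x)=e^{C_p(T-t)}\big(c+C'_\eps(T-t)\big)\la x^p ,
\]
with $C_p$ from Lemma \ref{power}. Then $\partial_t\vartheta_c+\cM\vartheta_c\le-C_\eps'\la x^p$. By \eqref{M}, the functions $\phi^\pm=\Phi^\eps\pm\vartheta_c$ satisfy $\pm(\partial_t\phi^\pm+F[\phi^\pm])\le0$.

Suppose that $|\cW^\tau-\Phi^\eps|\le\vartheta_c$ at time $t^+$, with $c\le2$. By monotonicity and \eqref{ito}, $G^{\eta,w}_{t,t^+}[\cW^\tau(t^+,\Xi_{t^+})]$ lies between $\phi^-(t,\eta)$ and $\phi^+(t,\eta)$. Replacing $\eta$ by a point $\xi$ of its cell and subtracting $\tau^2$ costs at most $C''_\eps\tau^2\la x^p$. So the same bound holds at time $t$ with $c+C_\eps''\tau^2$ in place of $c$. We start from $c=\eps$ and take at most $T/\tau+1$ steps. For small $\tau$ the constant stays below $2\eps$, which proves (i).

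(ii) The function $H_c=\partial_t\phi+F[\phi+c]$ is continuous in $(t,\xi,w,c)$, by dominated convergence, and has polynomial growth uniformly for $|c|\le1$. By \eqref{sde},
\[
\E_t\big|H_c(s,\Xi_s,w_s)-H_0(t_0,\xi_0,w_s)\big|^2\to0,
\]
with a deterministic bound that is uniform in $s\in[t,t+\tau]$, in $w$, and in $\eta$ with values in the cell of $\xi$. Also $\phi(t,\eta)-\phi(t,\xi)=O(\tau^2)$. With the same uniformity, \eqref{ito} gives
\[
G^{\eta,w}_{t,t+\tau}\big[\phi(t+\tau,\Xi_{t+\tau})+c\big]-\phi(t,\xi)-c=\E_t\int_t^{t+\tau}H_0(t_0,\xi_0,w_s)\,ds+o(\tau).
\]
An $\fa$-compatible process lies in $\Sigma_\fa(\sg_0)$ until the first change of sign. By \eqref{sde}, the conditional expectation on the right is thus at least $\tau\inf_{\Sigma_\fa(\sg_0)}H_0(t_0,\xi_0,\cdot)-C\tau^2$. Processes that are constant until the first change of sign attain this bound up to $O(\tau^2)$. Now apply \eqref{val}.
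\end{proof}

Let $\cW^*(t,\xi)$ and $\cW_*(t,\xi)$ be the upper and lower limits of $\cW^\tau(t',\xi')$ as $(\tau,t',\xi')\to(0,t,\xi)$. By Lemma \ref{stab}(i) they have polynomial growth and equal $\hat\Phi$ at time $T$.

\begin{lemma}\label{limits}
$\cW^*$ is a subsolution and $\cW_*$ is a supersolution of \eqref{big}.
\end{lemma}

\begin{proof}
Let $P=\cW^*$, and fix $C_2$ such that $|\cW^\tau|\le C_2\la x^p$ for small $\tau$. Suppose that $P(\cdot,\cdot,\iota_0)\le\phi$ on a compact neighbourhood $O$ of $(t_0,x_0)$, with equality at this point and $t_0<T$. Put $\xi_0=(x_0,\iota_0)$. Let $\delta$ be so small that jumps from $(t_0,x_0)$ with marks in $E_\delta$ stay in $O$, for all $w$.

Choose continuous functions $\chi_j>P$ decreasing to $P$, and put $\phi_j=\phi+j^{-1}|(t,x)-(t_0,x_0)|^4$. There is $\tilde\phi_j\in C^2_{\rm pol}$ such that
\begin{itemize}
\item $\tilde\phi_j=\phi_j$ near $(t_0,\xi_0)$, and $\tilde\phi_j>P$ at every point other than $(t_0,\xi_0)$;
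\item $\tilde\phi_j\le\phi_j$ on $O\times\{\iota_0\}$, and $\tilde\phi_j\le\chi_j$ wherever $\la x\le(1+L)\la{x_0}$;
\item $\tilde\phi_j=(C_2+1)\la x^p$ for large $|x|$.
\end{itemize}
Indeed, near each point the inequalities are satisfied by $\phi_j$, by a constant, or by $(C_2+1)\la x^p$. They are preserved when these functions are glued by a partition of unity.

Fix $j$. Take a sequence $\tau\to0$ that realizes the upper limit at $(t_0,\xi_0)$. Let $c_\tau=\sup(\cW^\tau-\tilde\phi_j)$, and let $(t_\tau,\xi_\tau)$ attain this supremum up to $\tau^2$. We have $\liminf c_\tau\ge0$, so these points stay bounded. At each of their limit points $P-\tilde\phi_j\ge0$. Hence $(t_\tau,\xi_\tau)\to(t_0,\xi_0)$ and $c_\tau\to0$. By monotonicity of the scheme,
\[
\tilde\phi_j(t_\tau,\xi_\tau)+c_\tau-\tau^2\le\cW^\tau(t_\tau,\xi_\tau)\le\mathcal S^\tau_{t_\tau}\big[\tilde\phi_j(t_\tau+\tau,\cdot)+c_\tau\big](\xi_\tau).
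\]
Lemma \ref{stab}(ii) now gives $\partial_t\phi+\val_{\sg_0}F[\tilde\phi_j]\ge0$ at $(t_0,\xi_0)$.

Replace the jump argument of $F[\tilde\phi_j]$ by the increment of $\phi_j$ on $E_\delta$, and by $\chi_j(t_0,\xi_0^e)-P(t_0,\xi_0)$ elsewhere. This can only increase $F$. We obtain continuous functions $\Upsilon_j(w)$, which decrease to the function of $w$ in \eqref{bigineq} by dominated convergence. Decreasing limits commute with infima, and with suprema of upper semicontinuous functions over compact sets. They therefore commute with $\val_{\sg_0}$, and \eqref{bigineq} follows.

Lemma \ref{stab} is two-sided, so the proof for $\cW_*$ is the same with all inequalities reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the comparison principle for \eqref{big} among functions of polynomial growth. It is contained in Theorem \ref{uniq}(i) below, with $A=1+L$ and $h'(r)=\log(1+r)/\log A$, and its proof does not use Theorem \ref{main}.

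Comparison and Lemma \ref{limits} give $\cW^*\le\cW_*$. So $\cW^\tau$ converges locally uniformly to a continuous solution $P$ of \eqref{big}. By Lemma \ref{double}(i) and comparison, $P=P^\dagger$. Thus $P(t,x,i,\sg)=\sg W_i(t,x)$ for some $\bW$. By Lemma \ref{double}(ii) and comparison, $\bW$ is the only solution of \eqref{sys} with polynomial growth. Finally, letting $\tau\to0$ along a sequence in Theorem \ref{dpp} gives $P\le\cW\le P^\dagger=P$ a.s.
\end{proof}

We now show that $(\mathbf{H3})_\theta$ cannot be weakened, for any value of $\theta$.

\begin{theorem}\label{sharp}
Assume $(\mathbf{H1})$, and let $\lambda>0$ and $\theta\ge0$ be arbitrary. Suppose that $U$ has at least two points, fix $u_0\in U$, and put $D=\max_u\dist(u,u_0)$. Let $\Phi=0$ and
\[
f_i=\sum_jq_{ij}a_j+\int_E\rho_i(e)k(e)\,\nu(de)-\dist(u,u_0),
\]
where the rows of the constant matrix $(q_{ij})$ have norm at most $L$, and the $\rho_i$ are Borel with $|\rho_i|\le L\kappa$. Then the solution of \eqref{sys} with polynomial growth is $\bW=0$, while
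\[
\cW(t,x,i,1)=\frac D2\,N_i\,(T-t)^2+O\big((T-t)^3\big),\qquad N_i:=\sum_{j\ne i}(q_{ij}+\theta)^-+\int_E(1+\theta+\rho_i)^-d\nu .
\]
Consequently $\cW(\cdot,\cdot,i,1)=W_i$ for all $i$ if and only if $(\mathbf{H3})_\theta$ holds.
\end{theorem}

\begin{proof}
Clearly $(\mathbf{H2})$ holds and $0$ solves \eqref{sys}. The driver \eqref{driver} is linear, with source term $-\sg\dist(u,u_0)$. Its coefficients depend only on $i$ and the mark. We have $c_1=0$ and
\[
c_2(l)=\frac{q_{i,i+l}+\theta}{\lambda}-1\ \text{ on }\bL,\qquad c_2=\rho_i+\theta\one_{E^\circ}\ \text{ on }E,\qquad c_2=0\ \text{ on }E^\dagger\cup\bL^\dagger .
\]
Thus $\int_\cE(1+c_2)^-d\pi=N_i$. By Lemma \ref{linear},
\[
J(t,\xi;w)=-\E_t\int_t^T\Gamma_sS_s\dist(u_s,u_0)\,ds,
\]
where $(\Gamma,S)$ does not depend on the controls and is independent of $\mathcal F_t$. Player I chooses $u_s$ on $\{S_{s-}=1\}$ and Player II on $\{S_{s-}=-1\}$. Each optimizes pointwise, by taking $u_0$ if $\Gamma_{s-}\ge0$ and a farthest point from $u_0$ otherwise. Therefore
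\[
\cW(t,x,i,1)=D\int_t^T\E[\Gamma_s^-S_s]\,ds .
\]

Call an atom of $\mu$ large if its mark is not in $E\setminus E^\circ$. Large atoms have finite intensity and determine $(I,S)$. The variable $\Gamma_s$ is a product of three factors. The first is the stochastic exponential driven by the other atoms; it is nonnegative and has mean one given the large atoms. The second is $e^{O(s-t)}$ and is determined by the large atoms. The third is the product of the bounded numbers $1+c_2$ over the large atoms in $(t,s]$.

If there is no large atom, then $\Gamma_s^-=0$. Two or more contribute $O((s-t)^2)$ to the expectation. A single one can make $\Gamma_s$ negative only if its mark lies in $\bL\cup E^\circ$, and then $S_s=1$. Hence $\E[\Gamma_s^-S_s]=N_i(s-t)+O((s-t)^2)$, which gives the expansion.

For these generators $(\mathbf{H3})_\theta$ means that all $N_i$ vanish. The last assertion follows from the expansion and Theorem \ref{main}.
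\end{proof}

\subsection{Uniqueness Theorem}

Let $h:[0,\infty)\to\R$ be convex and nondecreasing, with right derivative $h'(r)\to\infty$ as $r\to\infty$. Define
\[
\Theta_h=\Big\{\bW\in C([0,T]\times\R^n;\R^m):\ |\bW(t,x)|\le Ce^{h(\log\la x)}\text{ for some }C\Big\}.
\]
Each $\Theta_h$ contains the continuous functions of polynomial growth, and so contains the solution of Theorem \ref{main}.

\begin{theorem}\label{uniq}
Let $A\ge1$ and let $h$ be as above.

{\rm(i)} Assume $(\mathbf{H1})$, $(\mathbf{H2})$, $(\mathbf{H4})_A$ and
\begin{equation}\label{test}
\int_0^\infty\frac{dr}{h'(r)+A^{h'(r)}}=\infty .
\end{equation}
Then \eqref{sys} has at most one viscosity solution in $\Theta_h$. More precisely, let $\theta$ satisfy $(\mathbf{H3})_\theta$, and let $P$ and $Q$ be a subsolution and a supersolution of \eqref{big} with $P-Q\le Ce^{h(\log\la x)}$. Then $P\le Q$.

{\rm(ii)} Suppose that \eqref{test} fails, and that $\nu\ne0$ if $A>1$. Then some linear uncontrolled system with $\Phi=0$, satisfying $(\mathbf{H1})$, $(\mathbf{H2})$, $(\mathbf{H3})_0$ for a suitable $L$, and $(\mathbf{H4})_A$, has both $0$ and a nonzero $C^2$ function in $\Theta_h$ as solutions.
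\end{theorem}

We begin with a comparison lemma on balls. Its proof follows the sup-convolution method of \cite{CIL}; see \cite{BI} for the nonlocal theory. We use two facts from \cite[Theorem A.2 and Lemma A.3]{CIL}. A semiconvex function has a second order expansion almost everywhere (Alexandrov). In every neighbourhood of a strict local maximum of such a function, and for every $\eps>0$, the points that become local maxima after a linear perturbation of slope at most $\eps$ form a set of positive measure (Jensen).

Put $D_R=\{x:\log\la x\le R\}$ and $\bar r=1+\log(1+L)$. Jumps from a neighbourhood of $D_R$ end in $D_{R+\bar r}$. Inequalities involving $P-Q$ are understood for all labels.

\begin{lemma}\label{local}
Assume $(\mathbf{H3})_\theta$. Let $P$ and $Q$ be a subsolution and a supersolution of \eqref{big}, and let $\vartheta\in C^2([0,T]\times\R^n)$ satisfy $\partial_t\vartheta+\cM\vartheta\le0$. Let $t_1\in[0,T]$ and $R\ge0$. If $P-Q\le\vartheta$ on $\{t_1\}\times D_R$ and on $[0,t_1]\times(D_{R+\bar r}\setminus D_R)$, then $P-Q\le\vartheta$ on $[0,t_1]\times D_R$.
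\end{lemma}

\begin{proof}
Suppose not, and put $\mathcal O=[0,t_1]\times D_{R+\bar r}$. There is $M>0$ such that
\[
\tilde P:=P-\vartheta-Me^{(C_0+1)(T-t)}
\]
satisfies $\max_{\mathcal O}(\tilde P-Q)=0$, the maximum being taken over the labels too. The maximum points form a compact subset of $[0,t_1)\times D_R$. By \eqref{M}, $\tilde P$ satisfies \eqref{bigineq} with $M$ in place of $0$.

\emph{Step 1: penalization.} For $\eps,\eps'\in(0,1)$ let $N(t,x)=t^2/(2\eps')+|x|^2/(2\eps)$. Let $\mathfrak m(\eps,\eps')\ge0$ be the maximum of
\begin{equation}\label{pen}
\tilde P(\bx,\iota)-Q(\bx',\iota)-N(\bx-\bz)-N(\bx'-\bz)
\end{equation}
over $\bx,\bx'\in\mathcal O$, $\bz\in\R^{1+n}$ and all labels $\iota$. By semicontinuity, $\mathfrak m\to0$ as $\eps,\eps'\to0$. Fix a maximizing label $\iota=(i,\sg)$, and set
\[
\hat P(\bz)=\max_{\bx\in\mathcal O}\big[\tilde P(\bx,\iota)-N(\bx-\bz)\big],\qquad \check Q(\bz)=\min_{\bx'\in\mathcal O}\big[Q(\bx',\iota)+N(\bx'-\bz)\big].
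\]
The functions $\hat P+N$ and $N-\check Q$ are convex, and $\hat P-\check Q$ attains its maximum $\mathfrak m$ at some $\bar\bz$. Apply the two facts above to $\hat P-\check Q-|\cdot-\bar\bz|^4$. They give points $\bz_j\to\bar\bz$ at which $\hat P$ and $\check Q$ have second order expansions, and numbers $0<\beta_j\to0$, such that at $\bz_j$
\[
\hat P-\check Q\ge\mathfrak m-\beta_j,\qquad |\nabla(\hat P-\check Q)|\le\beta_j,\qquad \nabla^2(\hat P-\check Q)\le\beta_j\,\mathrm{Id}.
\]
Here $\nabla$ is the space-time gradient.

Let $\bx=(t,x)$ and $\bx'=(t',x')$ attain $\hat P(\bz_j)$ and $\check Q(\bz_j)$. If $z$ is the space component of $\bz_j$, the space gradients of $\hat P$ and $\check Q$ at $\bz_j$ are $\pp=(x-z)/\eps$ and $\pp'=(z-x')/\eps$. Evaluating \eqref{pen} with doubled parameters shows that
\[
N(\bx-\bz_j)+N(\bx'-\bz_j)\le2\mathfrak m(2\eps,2\eps')+2\beta_j .
\]

Let $\delta>0$ be one more parameter. We write $o(1)$ for quantities that tend to $0$, uniformly in $w$, when $j\to\infty$, $\delta\to0$, $\eps'\to0$ and $\eps\to0$ in this order. Constants $C$ do not depend on these parameters. We have $|t-t'|\le C\sqrt{\eps'}$ and
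\begin{equation}\label{small}
\eps|\pp|^2+\eps|\pp'|^2+\eps^{-1}|x-x'|^2+|\tilde P(\bx,\iota)-Q(\bx',\iota)|=o(1).
\end{equation}
By semicontinuity, $\bx$ and $\bx'$ approach the set of maximum points of $\tilde P-Q$. So we may assume that $t,t'<t_1$, that $x,x'$ are interior to $D_{R+\bar r}$, and that jumps from $\bx,\bx'$ stay in $\mathcal O$.

Write $b,\sigma,\gamma$ for the coefficients with index $i$ at $\bx$, and $b',\sigma',\gamma'$ for those at $\bx'$. They are Lipschitz in space and uniformly continuous in time, $\gamma$ being regarded as an element of $L^2(\pi)$. Hence
\begin{equation}\label{coef}
\frac{|\sigma-\sigma'|^2+\|\gamma-\gamma'\|^2_{L^2(\pi)}}\eps+|\pp b-\pp'b'|+|\pp\sigma-\pp'\sigma'|+\|\pp\gamma-\pp'\gamma'\|_{L^2(\pi)}=o(1).
\end{equation}

\emph{Step 2: test functions.} The space Hessians $\sX$ of $\hat P$ and $\sY$ of $\check Q$ at $\bz_j$ satisfy $-\eps^{-1}\mathrm{Id}\le\sX\le\sY+\beta_j\mathrm{Id}$ and $\sY\le\eps^{-1}\mathrm{Id}$. Define a symmetric matrix $\sX'$ by
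\[
\sX'\zeta'\cdot\zeta'=\max_{\zeta\in\R^n}\big[\sY\zeta\cdot\zeta-2\eps^{-1}|\zeta-\zeta'|^2\big].
\]
The maximizer is $\zeta=\Pi\zeta'$ for a matrix $\Pi$. We have $\|\sX\|+\|\sX'\|\le C/\eps$ and
\begin{equation}\label{matrix}
\sX\zeta\cdot\zeta-\sX'\zeta'\cdot\zeta'\le2\eps^{-1}|\zeta-\zeta'|^2+\beta_j|\zeta|^2\qquad\text{for all }\zeta,\zeta'.
\end{equation}
Whenever the points on the left lie in $\mathcal O$,
\begin{align*}
\tilde P(\bx+(s,\zeta),\iota)&\le\hat P(\bz_j+(s,\zeta))+N(\bx-\bz_j),\\
Q(\bx'+(s,\zeta),\iota)&\ge\check Q(\bz_j+(s,\Pi\zeta))-N\big(\bx'-\bz_j+(0,\zeta-\Pi\zeta)\big),
\end{align*}
with equality at $(s,\zeta)=0$. The right sides have second order expansions at $0$, with gradients $\nabla\hat P(\bz_j)$ and $\nabla\check Q(\bz_j)$. The first has space Hessian $\sX$, and the second has space Hessian at least $\sX'$. So there are quadratic polynomials $\phi$ and $\phi'$ with these gradients and with space Hessians $\sX_j=\sX+\beta_j\mathrm{Id}$ and $\sX'_j=\sX'-\beta_j\mathrm{Id}$, which locally touch $\tilde P$ from above at $\bx$ and $Q$ from below at $\bx'$.

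Write the two viscosity inequalities with a common small splitting parameter, at most $\min(\delta,\sqrt\eps)$. Call their jump arguments $k$ and $k'$. Both inequalities contain the same operation $\val_\sg$, so
\begin{equation}\label{diff}
M\le\beta_j+\sup_w\Big[F(\bx,\iota,\tilde P,\pp,\sX_j,k,w)-F(\bx',\iota,Q,\pp',\sX'_j,k',w)\Big].
\end{equation}

\emph{Step 3: the jump terms.} Put $r=k-\pp\gamma$ and $r'=k'-\pp'\gamma'$. Then
\begin{equation}\label{onesided}
r^++(r')^-\le C\kappa^2/\eps\ \text{ on }E,\qquad r^++(r')^-\le C\kappa/\sqrt\eps\ \text{ on }\cE .
\end{equation}
For increments of $\phi,\phi'$, the first bound follows from the bound on the Hessians. For increments of $\tilde P,Q$, it follows from the optimality of $\bx,\bx'$, which gives $r\le|\gamma|^2/(2\eps)$ and $r'\ge-|\gamma'|^2/(2\eps)$. The second bound follows from the first where $\kappa\le\sqrt\eps$. Elsewhere it follows from the boundedness of $\tilde P,Q$ on $\mathcal O$ and from \eqref{small}.

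For $e\in\cE\setminus E_\delta$, evaluate \eqref{pen} at $\bx+(0,\gamma)$, $\bx'+(0,\gamma')$, $\bz_j+(0,\gamma')$ and the label reached by the jump. The result is at most $\mathfrak m$, so
\[
r-r'\le(\pp'-\pp)\gamma'+\frac{|\gamma-\gamma'|^2}{2\eps}+\beta_j .
\]
Together with \eqref{onesided} on $E_\delta$ and \eqref{coef}, this gives
\begin{equation}\label{plus}
\int_\cE(r-r')^+d\pi\le\frac C\eps\int_{E_\delta}\kappa^2d\nu+C\beta_j\,\pi(\cE\setminus E_\delta)+\frac{\|\gamma-\gamma'\|_{L^2(\pi)}^2}{2\eps}=o(1).
\end{equation}

\emph{Step 4: conclusion.} To use $(\mathbf{H2})$(ii) we need a two-sided bound on $k'$, so we truncate it. Let $r''=\min(r',r^+)$ and $k''=\pp'\gamma'+r''$. Since $k''\le k'$, inequality \eqref{diff} remains true with $k''$ in place of $k'$. Moreover $(r-r'')^+=(r-r')^+$, $|k''|\le C\kappa/\sqrt\eps$, and $|k''|\le C$ on $\bL$.

By $(\mathbf{H2})$(ii), replacing $\bx'$ by $\bx$ in $g(\bx',\iota,Q,\pp'\sigma',k'',w)$, with the other arguments frozen, costs at most $C|x-x'|/\sqrt\eps$ plus a modulus of $|t-t'|$ that depends only on $\eps$. This is $o(1)$. Now apply Lemma \ref{slopes} at $\bx$. By \eqref{small}, \eqref{coef}, \eqref{matrix} and \eqref{plus},
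\[
M\le o(1)+\sup_w\int_\cE(1+c_2)(r-r'')\,d\pi\le o(1)+(1+C_0)\sup_w\int_\cE(r-r')^+d\pi=o(1).
\]
This contradicts $M>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniq}(i)]
By Remark \ref{hyp} and Lemma \ref{double}(ii), it suffices to prove that $P\le Q$. Put $H(r)=h(r+\bar r)+\log C$, with $C\ge1$ the constant in the growth assumption. Then $P-Q\le e^{H(R)}$ on $[0,T]\times D_{R+\bar r}$ for every $R$, and $H$ satisfies \eqref{test}.

\emph{Step 1: radii and slopes.} If $A=1$, let $p_j=2^j$ and $\varrho=2$. If $A>1$, let $p_j=j$ and $\varrho=A$. Put
\[
d_j=p_{j+1}-p_j,\qquad R_j=\inf\{r\ge0:H'(r)>p_j\},\qquad \ell_j(r)=H(R_j)+p_{j+1}(r-R_j).
\]
Then $R_j\uparrow\infty$ and $\Lambda(p_{j+1})\le Cd_j\varrho^j$. Since $H'\le p_j$ on $[0,R_j)$,
\begin{equation}\label{line1}
\ell_j(r)\le H(r)-d_j(R_j-r)\qquad(0\le r\le R_j).
\end{equation}
Taking $r=R_{j-1}$ and comparing slopes, we get
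\begin{equation}\label{line2}
\ell_j(r)+d_j(R_j-R_{j-1})\le\ell_{j-1}(r)\qquad(0\le r\le R_{j-1}).
\end{equation}

Call $j\ge2$ good if $R_j\ge\varrho^{3j/4}$. For good $j$ put
\[
s_j=\frac{d_j(R_j-R_{j-1})}{2\Lambda(p_{j+1})},\qquad \eps_j=\exp\Big(H(0)-\tfrac12d_jR_j+C_1p_{j+1}^{3/2}\Big),
\]
and put $s_j=\eps_j=0$ otherwise. For good $j$, the term $d_jR_j$ exceeds $p_{j+1}^{3/2}$ by an exponentially growing factor, so $\sum\eps_j<\infty$. On $(R_{j-1},R_j)$ we have $H'+A^{H'}\ge\varrho^{j-1}$, so \eqref{test} gives $\sum\varrho^{-j}(R_j-R_{j-1})=\infty$. The indices that are not good contribute at most $\sum\varrho^{-j/4}$ to this series. Hence $\sum s_j=\infty$.

\emph{Step 2: one backward step.} Let $\mathcal P(j,t_1,\eps)$ be the statement
\[
P-Q\le\eps e^{C_0(T-t)}+e^{\ell_j(\log\la x)}\qquad\text{on }[t_1,T]\times D_{R_j}.
\]
We claim that, for $\eps\ge0$, it implies $\mathcal P(j-1,(t_1-s_j)^+,\eps+\eps_j)$. For $t\ge t_1$ this follows from \eqref{line2}, so let $j$ be good. With $p=p_{j+1}$ put
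\[
\vartheta(t,x)=\eps e^{C_0(T-t)}+e^{\ell_j(0)+\Lambda(p)(t_1-t)}\big(\la x^p+\exp(C_1p^{3/2})\big).
\]
By Lemma \ref{power}, $\partial_t\vartheta+\cM\vartheta\le0$. On $\{t_1\}\times D_{R_j}$ we have $P-Q\le\vartheta$ by assumption. On $[0,t_1]\times(D_{R_j+\bar r}\setminus D_{R_j})$ we have $\vartheta\ge e^{H(R_j)}\ge P-Q$. So Lemma \ref{local} gives $P-Q\le\vartheta$ on $[0,t_1]\times D_{R_j}$. For $t\ge t_1-s_j$ we have $\Lambda(p)(t_1-t)\le\frac12d_j(R_j-R_{j-1})$. The claim now follows from \eqref{line2}, and from \eqref{line1} at $r=0$.

\emph{Step 3: iteration.} The terminal conditions give $\mathcal P(j',T,0)$ for every $j'$. Given $j$, choose $j'$ with $s_{j+1}+\dots+s_{j'}\ge T$. Step 2 then yields $\mathcal P(j,0,\sum_{j''>j}\eps_{j''})$. Let $j\to\infty$. By \eqref{line1}, $\ell_j(r)\to-\infty$ for each $r$, and so $P\le Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniq}(ii)]
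We use a classical construction; see \cite[Section 1.3]{Ho}. Let $(a_j)_{j\ge1}$ be positive and summable, and let $a_0=1$. Let $\omega$ be the density of $\sum_{j\ge0}a_j\upsilon_j$, where the $\upsilon_j$ are independent and uniform on $[0,1]$. The derivative of the uniform density on $[0,a_j]$ is a measure of total variation $2/a_j$. Hence $\omega$ is smooth and
\[
|\omega^{(j)}|\le\prod_{q=1}^j\frac2{a_q}.
\]
It vanishes on $(-\infty,0]$, and is not identically zero on any interval $(0,\eps)$. In both cases below the $m$ equations are equal and uncoupled, and we take $W_1=\dots=W_m=W$.

\emph{Case $A>1$.} Choose $E_*=E\setminus E_\delta$ with $\nu_*=\nu(E_*)>0$. Take
\[
\gamma_i=(A-1)x\one_{E_*}(e),\qquad b_i=\nu_*(A-1)x,\qquad\sigma_i=0,
\]
and let $f_i$ be $\nu_*$ times the $i$-th component of the unknown. The hypotheses hold, and \eqref{sys} becomes
\begin{equation}\label{dil}
\partial_tW(t,x)+\nu_*W(t,Ax)=0 .
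\end{equation}
Let $a_j=2\exp\big(h((j-1)\log A)-h(j\log A)\big)\le2A^{-h'((j-1)\log A)}$. Since \eqref{test} fails and $h'\le CA^{h'}$, we have $\int_0^\infty A^{-h'}dr<\infty$. So $\sum a_j<\infty$, and $|\omega^{(j)}|\le e^{h(j\log A)-h(0)}$.

Write $\omega^{(-j)}$ for the $j$-fold primitive of $\omega$ from $0$. Take a nonzero smooth function $\chi$ with compact support in $\{1<|x|<A\}$, and put
\[
W(t,x)=\sum_{j\in\mathbb Z}\omega^{(j)}\big(\nu_*(T-t)\big)\,\chi(A^{-j}x).
\]
The terms have disjoint supports. Since $|\omega^{(-j)}(s)|\le s^j/j!$ for $s\ge0$, the series converges in $C^2$ near $x=0$ too. Shifting the index shows that $W$ solves \eqref{dil}. Also $W(T,\cdot)=0$ and $W\ne0$. On the support of the $j$-th term $\log\la x\ge j\log A$, so $|W|\le Ce^{h(\log\la x)}$.

\emph{Case $A=1$.} This is T\"acklind's example after a change of variable. Take $\gamma_i=0$, $f_i=0$ and $b_i=(x_1,0,\dots,0)^*$. Let $\sigma_i$ have the single nonzero entry $\sqrt{2(1+x_1^2)}$, in position $(1,1)$. In the variable $r=\operatorname{arsinh}x_1$ the equation reads $\partial_tW+\partial_r^2W=0$.

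Put $h_1(r)=h((r-\log2)^+)$ and $r_j=\min\{r\ge0:rh_1'(r)\ge2j\}$. Since $\sum_{j>y}j^{-2}\le\min(2,2/y)$,
\[
\sum_{j\ge1}\frac{r_j^2}{j^2}=\int_0^\infty2r\sum_{j>rh_1'(r)/2}j^{-2}\,dr\le\int_0^\infty\min\Big(4r,\frac8{h_1'(r)}\Big)dr<\infty .
\]
Take $a_j=2r_j^2/j^2$ and $W=\sum_{j\ge0}\omega^{(j)}(T-t)\,r^{2j}/(2j)!$. As $(j!)^2/(2j)!\le2^{-j}$, the $j$-th term is bounded by
\[
2^{-j}\prod_{q\ge1}\max\Big(1,\frac{|r|}{r_q}\Big)^2=2^{-j}\exp\Big(\int_0^{|r|}\frac{2\,\#\{q:r_q\le s\}}s\,ds\Big)\le2^{-j}e^{h_1(|r|)-h_1(0)} .
\]
So the power series has infinite radius of convergence, uniformly in $t$. Its termwise derivative in $t$ is minus its second derivative in $r$. Thus $W$ is a nonzero smooth solution with $W(T,\cdot)=0$. Finally, $|r|\le\log2+\log\la x$ gives $|W|\le Ce^{h(\log\la x)}$.
\end{proof}

\begin{remark}\label{Theta}
The class $\Theta$ of \cite{BBP,LLLW} is the union of the classes $\Theta_h$ with $h(r)=cr^2$, $c>0$. If $A=1$, in particular for the bounded jumps of \cite{BBP}, uniqueness holds in the larger class with $h(r)=r^2\log(1+r)$. If $A>1$, the growth $|x|^{c\log\log|x|}$ passes the test \eqref{test} exactly when $c\le1/\log A$.

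The coefficients of \eqref{dil} satisfy all the hypotheses of \cite[Theorem 4.2]{LLLW}, and for $h(r)=r^2$ we have found two classical solutions in $\Theta$. That theorem therefore needs an additional condition, such as $(\mathbf{H4})_1$. The characterization of the value function is unaffected, since the value has polynomial growth.
\end{remark}

\subsection{The Upper System}

Consider finally the upper system, obtained from \eqref{sys} by writing $\inf_v\sup_u$ in place of $\sup_u\inf_v$. By the mirrored data we mean the data obtained by exchanging $U$ with $V$ and replacing $f_i$ and $\Phi_i$ by $-f_i(t,x,-a,-z,-k,w)$ and $-\Phi_i$.

\begin{theorem}
Assume $(\mathbf{H1})$, $(\mathbf{H2})$ and $(\mathbf{H3})_\theta$, and let $\widetilde\cW$ be the value \eqref{value} for the mirrored data. Then the functions $U_i(t,x)=-\widetilde\cW(t,x,i,1)$ form a viscosity solution $\mathbf U$ of the upper system, with polynomial growth. Under $(\mathbf{H4})_A$ and \eqref{test} it is the only solution in $\Theta_h$. If Isaacs' condition holds, in the sense that the supremum and the infimum in \eqref{viscineq} can always be interchanged, then $\mathbf U=\bW$.
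\end{theorem}

\begin{proof}
The mirrored data satisfy the same hypotheses. A function solves the upper system if and only if its negative solves \eqref{sys} with the mirrored data. Apply Theorems \ref{main} and \ref{uniq}. Under Isaacs' condition the two systems have the same viscosity solutions.
\end{proof}

\section{Appendix: Proof of Theorem \ref{dpp}}

Fix $(t,\xi)$ with $t<T$. Put $t_0=t$ and $t_{j+1}=t_j^+$, until $T$ is reached. Because $\tau^2$ was subtracted in \eqref{scheme}, there are maps $\fa_j:\XX\to U\times\Psi$, constant on cells, such that
\begin{equation}\label{step}
G^{\eta,w}_{t_j,t_{j+1}}\big[\cW^\tau(t_{j+1},\Xi^{t_j,\eta,w}_{t_{j+1}})\big]\ge\cW^\tau(t_j,\eta)\quad\text{a.s.}
\end{equation}
whenever $\eta$ takes its values in one cell and $w$ is $\fa_j(\eta)$-compatible.

\emph{Step 1: a guaranteed payoff.} Let $\Xi=(X,I,S)$ be the state process started at time $t$ from a point $\xi_1\in\XX$, under a process $w$. We claim that
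\begin{equation}\label{claim}
\text{if }w_s\in\Sigma_{\fa_j(\Xi_{t_j})}(S_{s-})\text{ on }(t_j,t_{j+1}]\text{ for all }j,\quad\text{then }J(t,\xi_1;w)\ge\cW^\tau(t,\xi_1).
\end{equation}
Fix $j$ and a cell, and consider the $\mathcal F_{t_j}$-measurable event that $\Xi_{t_j}$ lies in this cell. Outside the event, replace $\Xi_{t_j}$ by a fixed point of the cell and $w$ by a compatible process. Then \eqref{step} applies. By uniqueness, the modification changes neither the forward nor the backward solution on the event. There are countably many cells, so \eqref{step} holds with $\eta=\Xi_{t_j}$. The claim follows by backward induction on $j$, using the flow property and the monotonicity of $G$.

\emph{Step 2: the lower bound.} Let $\beta$ be a strategy of Player II. Define $\alpha$ successively on the intervals $(t_j,t_{j+1}]$ by $\alpha_s=\fa_j(\Xi_{t_j})$, where $\Xi$ is the state started from $\xi$ under $w[\alpha,\beta]$. This is legitimate: $\beta$ is nonanticipative, so $\Xi_{t_j}$ depends only on the restriction of $\alpha$ to $[t,t_j]$. The process $w[\alpha,\beta]$ satisfies the hypothesis of \eqref{claim} with $\xi_1=\xi$. Hence $J(t,\xi;w[\alpha,\beta])\ge\cW^\tau(t,\xi)$. Since $\beta$ is arbitrary, $\cW(t,\xi)\ge\cW^\tau(t,\xi)$.

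\emph{Step 3: the upper bound.} Player II copies what Player I would do in the state with the opposite sign. Given a control $\alpha=(u^1,\psi)$, define successively on $(t_j,t_{j+1}]$
\[
\beta(\alpha)_s=\big(\bar u_j,\bar\psi_j(u^1_s)\big),\qquad\text{where }(\bar u_j,\bar\psi_j)=\fa_j(\Xi_{t_j}^\dagger).
\]
If two controls agree up to a stopping time, then by induction on $j$ so do the corresponding states and replies. Thus $\beta$ is a nonanticipative strategy.

When $S_{s-}=1$ we have $w_s=(u^1_s,\bar\psi_j(u^1_s))$. When $S_{s-}=-1$ we have $w_s\in\{\bar u_j\}\times V$. In both cases $w_s\in\Sigma_{\fa_j(\Xi^\dagger_{t_j})}(-S_{s-})$. Since $\Xi^\dagger=(X,I,-S)$ is the state started from $\xi^\dagger$ under the same process $w$, we may apply \eqref{claim} with $\xi_1=\xi^\dagger$. By \eqref{odd},
\[
J(t,\xi;w[\alpha,\beta])=-J(t,\xi^\dagger;w[\alpha,\beta])\le-\cW^\tau(t,\xi^\dagger)
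\]
for every $\alpha$. Therefore $\cW(t,\xi)\le-\cW^\tau(t,\xi^\dagger)$. \qed

\end{document}
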